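\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Hs}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{center}
{\bf\LARGE Minimax rates for sparse additive auto-regressive\\[4pt] networks without mixing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $(X_t)_{t=0}^T$ be one trajectory of a network of $d$ nodes. At each step, every node is drawn from an exponential family whose parameter is a sparse sum of unknown functions of the previous states, each lying in a reproducing kernel Hilbert space (RKHS). Zhou and Raskutti bounded the error of a convex estimator of these functions for stationary chains, at a rate that deteriorates as mixing slows. We remove their stationarity, mixing and fourth moment assumptions, and obtain the rate $s\log(ed/s)/T+sT^{-2\alpha/(2\alpha+1)}$ for in-degree $s$ and smoothness $\alpha$, with no further logarithms. A lower bound shows that this rate is minimax. The upper bound holds from every initial state, even when the chain needs time exponential in $d$ to mix. Its constants involve only one transition of one node, and for Gaussian networks with a Fourier basis they do not depend on the network at all. For other kernels, a second convex estimator removes the design constant from the non-parametric term.
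\end{abstract}

\section{Introduction}\label{SecIntro}

Spike trains, transaction records and regional event counts are often modeled as networks in which the present state of a few nodes drives the next state of another. The data consist of a single trajectory, which may be much shorter than the number of nodes. Networks with feedback can also stay in one regime for a very long time, so the trajectory may say little about the stationary distribution. This paper asks whether that makes the network harder to estimate.

We work with the sparse additive auto-regressive model of Zhou and Raskutti~\cite{ZR}. Given the past, the coordinates of $X_{t+1}$ are independent, and
\begin{equation}\label{eq:model}
X_{t+1,j}\mid X_t\ \sim\ P_{v_j+f_j^*(X_t)},\qquad f_j^*(x)=\sum_{k=1}^d f^*_{j,k}(x_k).
\end{equation}
Here $(P_\theta)$ is an exponential family, each $f^*_{j,k}$ lies in an RKHS, and $s_j$ of the terms are non-zero. For regression with independent samples, convex estimators with a sparsity penalty and a smoothness penalty are well understood~\cite{KY,MGB,RWY,TZ}. Under suitable design conditions the minimax rate is $s_j\log(ed/s_j)/T+s_j\epsilon_T^2$, where $\epsilon_T$ is the univariate rate~\cite{RWY}.

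For the chain~\eqref{eq:model}, Theorem 1 of~\cite{ZR} assumes stationarity, $\beta$-mixing of polynomial order $r_\beta$, and a fourth moment condition. It states the bound
\begin{equation}\label{eq:ZR}
\|\hat f_j-f_j^*\|_T^2\le C\frac{s_j}{\vartheta^2}\Big(\frac{\log(dT)}{\sqrt{mT}}+\sqrt{\frac mT}\,\tilde\epsilon_m^2\Big),\qquad m=T^{1-1/(c_0r_\beta)},
\end{equation}
where $0<c_0<1$, $\vartheta$ is a curvature constant, and $\tilde\epsilon_m$ is a version of $\epsilon_m$ with additional logarithms. For a finite-rank kernel and $r_\beta=2$, this is no better than $T^{-3/4}$, compared with $T^{-1}$ for independent data.

Later non-parametric results also rely on the long-run behavior of the process. Han, Chen and Wu~\cite{HCW} analyze basis expansion estimators for sparse additive auto-regressions through dependence measures. D\"uker and Waterbury~\cite{DW} study kernel ridge regression for geometrically ergodic chains, with constants that depend on $d$. For general function classes, see Ziemann, Sandberg and Matni~\cite{ZSM} and Ziemann and Tu~\cite{ZT}. The latter recover independent-data rates for least squares after a burn-in governed by mixing. Analyses without mixing are available in parametric models, including generalized linear auto-regressions~\cite{HRW}, linear systems~\cite{SMTJR} and Gaussian Glauber dynamics~\cite{SWMM,TD}. From~\cite{HRW} we take the idea that conditionally independent coordinates supply curvature at every step. The difficulty is to use this uniformly over $d$ infinite-dimensional classes without losing factors of $s_j$ or $\log T$.

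\subsection{Our contributions}

To our knowledge, the following are the first minimax rates for the non-parametric model~\eqref{eq:model} that hold without any control of mixing.

\begin{itemize}
\item Theorem~\ref{thm:main} improves~\eqref{eq:ZR} for the sparse and smooth estimator. It replaces $m$ by $T$ and $\log(dT)$ by $\log(ed/s_j)$. For Sobolev and non-degenerate finite-rank kernels it removes all logarithms in $\tilde\epsilon_m$. It requires no stationarity, mixing, bounded noise or fourth moment condition, and it also bounds the error of the individual edge functions.
\item The bound contains a one-step overlap constant $\kappa$, which is always positive. Proposition~\ref{prop:fast} shows that this estimator needs some such constant, even for chains that forget their past in three steps. Theorem~\ref{thm:bin} gives a convex estimator whose non-parametric term is free of $\kappa$. For sub-Gaussian families, subset selection removes $\kappa$ entirely (Theorem~\ref{thm:subset}).
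\item Theorem~\ref{thm:lower} gives a lower bound within the auto-regressive model, in the same empirical norm. It matches the upper bound in $s$, $d$ and $T$.
\item The main technical result is a lower bound on the empirical norm of additive functions along an arbitrary trajectory (Theorem~\ref{thm:rsc}). Its proof combines PAC-Bayesian smoothing~\cite{AC,Oli}, Maurey's random sparsification~\cite{Pis,Oli} and a conditional small-ball estimate in the spirit of~\cite{Men,SMTJR}. These tools need exponential bounds for only one function at a time, so they apply to martingales.
\end{itemize}

Section~\ref{SecPrelim} introduces the kernel and the one-step constants, and Section~\ref{SecModel} the model and estimator. Section~\ref{SecMain} states the results and gives examples. Section~\ref{SecProof} proves the main theorem from two uniform inequalities. These, and all remaining statements, are proved in the appendix.

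\section{Preliminaries}\label{SecPrelim}

\subsection{Reproducing kernel Hilbert spaces}

Let $\Q$ be a probability measure on $\mathcal X\subset\R$. Let $\Hs$ be the RKHS with kernel
\[
\mathcal K(x,x')=\sum_{i\ge1}\mu_i\Phi_i(x)\Phi_i(x').
\]
The sum may be finite, $\mu_1\ge\mu_2\ge\dots>0$, and the $\Phi_i$ are orthonormal in $L^2(\Q)$. For $g=\sum_ia_i\Phi_i$ we have $\|g\|_\Q^2=\sum_ia_i^2$ and $\|g\|_\Hs^2=\sum_ia_i^2/\mu_i$. The measure $\Q$ is only a reference measure and need not be related to the chain.

\subsection{One-step constants}

Let $P_\theta$ have density $p_\theta=\exp(\theta\varphi-Z(\theta))$ with respect to a base measure on $\mathcal X$. We take $Z$ finite on $\R$ with $Z''>0$, as for the Gaussian, Bernoulli and Poisson families. Write $E_\theta$ and $\Var_\theta$ for the mean and variance under $P_\theta$. The following numbers take the place of mixing coefficients.

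\begin{definition}\label{def:const}
Fix a compact interval $I=[\theta_-,\theta_+]$ of positive length and a number $\gamma\in(0,1]$. We denote by $\kappa\in(0,1]$, $\omega\ge1$ and $\rho\in[0,1]$ any constants with the following properties.
\begin{itemize}
\item[(i)] For each $g\in\Hs$ there is $z\in\R$ such that $\kappa E_\theta(g-z)^2\le\Var_\theta g$ for all $\theta\in I$.
\item[(ii)] $\Var_\theta g\le\omega(\Var_{\theta'}g+\gamma^2\|g\|_\Hs^2)$ for all $g\in\Hs$ and $\theta,\theta'\in I$.
\item[(iii)] $E_\theta(z+g)^2\ge\rho(z^2+\|g\|_\Q^2)$ for all $g\in\Hs$, $z\in\R$ and $\theta\in I$.
\end{itemize}
\end{definition}

In (i) we may take $|z|\le\|g\|_\infty$. The value $\rho=0$ is always allowed, and a positive value serves only to remove a logarithm and to control $\|\cdot\|_\Q$. The next lemma shows that $\kappa$ and $\omega$ always exist as well.

\begin{lemma}\label{lem:const}
Suppose $\mathcal K(x,x)\le1$ for all $x$.
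\begin{itemize}
\item[(a)] One may take $\kappa=\int\min(p_{\theta_-},p_{\theta_+})>0$. For the Poisson family one may take $\kappa=\exp(-e^{\theta_+})$.
\item[(b)] For each $q\ge1$ one may take $\omega=C_q\gamma^{-2/(q+1)}$, where $C_q$ depends only on $q$, $I$ and the family.
\item[(c)] If $\mathcal K$ has finite rank $\xi$ and $1,\Phi_1,\dots,\Phi_\xi$ are linearly independent in $L^2(P_0)$, one may take $\rho>0$.
\item[(d)] Let $P_\theta=N(\theta,1)$. Suppose the $\Phi_i$ have a common period, $\Q$ is uniform over one period, and $\int\Phi_i\,d\Q=0$. Then $\kappa$, $\omega$ and $\rho>0$ may be chosen to depend only on the period, and (i) holds with $z=0$.
\end{itemize}
\end{lemma}

\section{Model and estimator}\label{SecModel}

\subsection{Sparse additive auto-regressive network model}

We observe $X_0,\dots,X_T$, with $T\ge2$, from the Markov chain with transition kernel $\bigotimes_{j=1}^dP_{v_j+f_j^*(x)}$. The initial state is arbitrary, and the offsets $v_j\in[v_{\min},v_{\max}]$ are known. Let $S_j=\{k:f_{j,k}^*\ne0\}$, $s_j=|S_j|$ and $s_{\max}=\max_js_j$. We fix a node $j$ and let $s$ be any integer with $\max(s_j,1)\le s\le d$.

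For a function $g$ on $\mathcal X^d$, set
\[
\|g\|_T^2=\frac1T\sum_{t=0}^{T-1}g(X_t)^2,\qquad \bar g=\frac1T\sum_{t=0}^{T-1}g(X_t),\qquad |g|_T=\|g-\bar g\|_T .
\]
A univariate function attached to node $k$ is always evaluated at $X_{t,k}$.

\subsection{Sparse and smooth estimator}

Let $J\supseteq I$ be a closed interval, possibly $\R$. Let $\mathcal C$ be the set of $f=\sum_kf_k$ with $\|f_k\|_\Hs\le1$ for all $k$ and $v_j+f(X_t)\in J$ for all $t<T$. The loss is
\[
\mathcal L(f)=\frac1T\sum_{t=0}^{T-1}\big[Z(v_j+f(X_t))-(v_j+f(X_t))\varphi(X_{t+1,j})\big],
\]
and the estimator is any solution
\begin{equation}\label{eq:est}
\hat f_j\in\arg\min_{f\in\mathcal C}\ \mathcal L(f)+\lambda_T\sum_{k=1}^d|f_k|_T+\lambda_H\sum_{k=1}^d\|f_k\|_\Hs .
\end{equation}
By the representer theorem, this is a convex program in $dT$ variables.

This is the estimator of~\cite{KY,RWY,ZR} with two adjustments. First, we center each component by its sample mean, whereas~\cite{ZR} centers $\Hs$ under the stationary law. Second, we constrain the fitted values to the interval $J$ on which strong convexity is used. For the Gaussian family we take $J=\R$, so there is no such constraint. When Definition~\ref{def:const}(i) holds with $z=0$, Theorem~\ref{thm:main} also holds for the uncentered penalty $\|f_k\|_T$.

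\section{Main results}\label{SecMain}

The usual univariate rate $\epsilon_T$ is the positive solution of $\sum_{i\ge1}\min(\mu_i,\epsilon^2)=T\epsilon^4$. Our bounds use the positive solution $\bar\epsilon_T$ of
\begin{equation}\label{eq:radius}
\sum_{i\ge0}\log\Big(1+\frac{\mu_i}{\rho\mu_i+\epsilon^2}\Big)=T\epsilon^2,\qquad \mu_0:=1 .
\end{equation}
For $\rho=0$, the left side is a log-determinant of the kind that appears in self-normalized bounds~\cite{APS}. Lemma~\ref{lem:radius} below compares $\bar\epsilon_T$ with $\epsilon_T$ and $\tilde\epsilon_m$.

\subsection{Assumptions}

We keep only the two normalizations used in~\cite{ZR}.

\begin{assumption}[Kernel]\label{asp:kernel}
$\mathcal K(x,x)\le1$ for all $x$, and $\sup_i\|\Phi_i\|_\infty\le b$ for some $b\ge1$.
\end{assumption}

\begin{assumption}[Edge functions]\label{asp:edge}
$\|f_{j,k}^*\|_\Hs\le1$ for all pairs of nodes.
\end{assumption}

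Thus $\|g\|_\infty\le\|g\|_\Hs$ and $\sum_{i\ge1}\mu_i\le1$. From now on, $I$ contains all values $v_k+f_k^*(x)$ of all nodes. The interval $[v_{\min}-s_{\max},v_{\max}+s_{\max}]$ always does. We choose $\sigma\ge1$ and $\vartheta\in(0,1]$ such that
\[
Z''\le\sigma^2\ \text{ on } I+[-1,1],\qquad Z(x)-Z(y)-Z'(y)(x-y)\ge\vartheta(x-y)^2\ \text{ for }x,y\in J .
\]
Such numbers exist whenever $J$ is compact. For the Gaussian family, $\sigma=1$ and $\vartheta=1/2$. Unless stated otherwise, $c$, $C$, $c_1$ and $C_1$ are positive constants that depend only on $b$.

\subsection{Main theorem}

{\bf Tuning parameters.} Take any $\gamma\le1$ and a sufficiently large constant $c_1$, with
\begin{equation}\label{eq:tuning}
\gamma^2\ge\max\Big(\bar\epsilon_T^2,\frac{\log(ed/s)}T\Big),\qquad\lambda_T=c_1\sigma\gamma,\qquad\lambda_H=c_1\sigma\gamma^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:kernel} and~\ref{asp:edge} hold, and put $\mathcal E=\sigma^2s\gamma^2/(\vartheta^2\kappa)$. If $\omega\mathcal E\le c$, then for every initial state, with probability at least $1-7e^{-T\gamma^2}$,
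\begin{gather}
\|\hat f_j-f_j^*\|_T^2\le C\,\frac{\sigma^2}{\vartheta^2\kappa}\,s\gamma^2,\label{eq:main}\\
\sum_{k=1}^d\Big(|\hat f_{j,k}-f_{j,k}^*|_T^2+\rho\|\hat f_{j,k}-f_{j,k}^*\|_\Q^2\Big)\le C\,\frac{\sigma^2}{\vartheta^2\kappa^2}\,s\gamma^2 .\label{eq:comp}
\end{gather}
Without the condition $\omega\mathcal E\le c$, the two bounds hold with additional factors $\sqrt s$ and $s$, respectively.
\end{theorem}

\begin{itemize}
\item The choice $\gamma^2=\max(\bar\epsilon_T^2,\log(edT)/T)$ does not use $s_j$. With it, the bounds hold for all nodes at once with probability at least $1-3/T$. By Lemma~\ref{lem:radius}, this $\gamma^2$ is at most a constant times the bracket in~\eqref{eq:ZR}, for every kernel and every $m\le T$.
\item The fourth moment condition of~\cite{ZR} requires $\E g^4\le C_4\E g^2$ for all sums $g$ of $s_j$ functions from the unit ball, with marginals $\Q$. Averaging over signs gives a function $g=\sum_{k\in S_j}\pm\sqrt{\mu_1}\Phi_1(x_k)$ with $\E g^2\ge s_j\mu_1$. Since $\E g^4\ge(\E g^2)^2$, the condition forces $s_{\max}\le C_4/\mu_1$. Under the hypotheses of~\cite{ZR}, the factor $\sigma^2\sqrt{s_j}/\kappa$ is therefore bounded in terms of $C_4/\mu_1$, the offsets and the family. So the improvement over~\eqref{eq:ZR} costs no new assumption.
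\item Theorem~\ref{thm:main} also allows growing degrees. In the setting of Lemma~\ref{lem:const}(d) its constants do not depend on the degrees. For general kernels $\kappa$ can be exponentially small in $s_{\max}^2$ in the Gaussian case. As in~\cite{ZR}, $\vartheta$ can be exponentially small in $s_{\max}$ for Bernoulli and Poisson data. We do not claim that the dependence on $\sigma$, $\vartheta$ and $\kappa$ is optimal.
\end{itemize}

The factor $1/\kappa$ comes from the coarse features of the edge functions, which may be strongly correlated across nodes. Their fine features are randomized at each step. This suggests penalizing the two scales separately, as the multi-resolution group Lasso~\cite{YZ} does for a different purpose.

Split the interval $Z'(I)+[-\sigma\log4T,\sigma\log4T]$ into as few intervals of length at most $1/|I|$ as possible. Their preimages under $\varphi$, together with the rest of $\mathcal X$, form a partition into
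\[
L\le2+\sigma^2|I|^2+2\sigma|I|\log(4T)
\]
cells. For $g$ attached to node $k$, let $Ag$ be the step function equal to the sample mean of $g$ on each visited cell, and to zero on the other cells. Compute $\bar\epsilon_T$ with $\rho=0$, and set
\[
\gamma_0^2=\frac{\log(ed/s)+L\log(1+LT)}T,\qquad\gamma^2=\bar\epsilon_T^2+\gamma_0^2 .
\]

\begin{theorem}\label{thm:bin}
Let Assumptions~\ref{asp:kernel} and~\ref{asp:edge} hold, suppose $\gamma\le1$, and let $\hat f_j$ minimize the convex criterion
\[
\mathcal L(f)+c_1\sigma\sum_{k=1}^d\big(\gamma\|f_k-Af_k\|_T+\gamma_0|f_k|_T+\gamma^2\|f_k\|_\Hs\big)
\]
over $\mathcal C$. Put $\mathcal E_0=\sigma^2\vartheta^{-2}s(\bar\epsilon_T^2+\gamma_0^2/\kappa)$. If $\omega\mathcal E_0\le c$, then
\[
\|\hat f_j-f_j^*\|_T^2\le C\,\frac{\sigma^2}{\vartheta^2}\,s\Big(\bar\epsilon_T^2+\frac{\log(ed/s)+L\log(1+LT)}{\kappa T}\Big)
\]
with probability at least $1-11e^{-T\gamma_0^2}$. Without the condition on $\omega$, this holds with an additional factor $\sqrt s$.
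\end{theorem}

If computation is ignored, no design constant is needed. The next statement is a short offset argument of the type used in~\cite{APS,ZSM}. We include it because, together with the lower bound, it identifies the minimax rate over all networks.

\begin{theorem}\label{thm:subset}
Let Assumptions~\ref{asp:kernel} and~\ref{asp:edge} hold, and suppose $Z''\le\sigma^2$ on $\R$. Let $\gamma$ satisfy~\eqref{eq:tuning} with $\rho=0$. Let $\tilde f_j$ minimize $\mathcal L$ over the elements of $\mathcal C$ with at most $s$ non-zero components. Then for each $x>0$, with probability at least $1-e^{-x}$,
\[
\|\tilde f_j-f_j^*\|_T^2\le C\frac{\sigma^2}{\vartheta^2}\Big(s\gamma^2+\frac xT\Big).
\]
\end{theorem}

The lower bound adapts the construction of~\cite{RWY} to the chain and to the empirical norm.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{asp:kernel} hold, let $s\le d/4$, and let all offsets equal $v$. Suppose that $Z''\le\sigma^2$ on $[v-s,v+s]$, and that $\Var_vg\ge\rho_v\|g\|_\Q^2$ on $\Hs$ for some $\rho_v\in(0,1]$. Let $M\ge1$ be an integer with $M+\log(d/s)\le T\min(\mu_M,1/s)$. Then for every initial state,
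\[
\inf_{\hat f}\ \sup_{f^*}\ \frac1d\sum_{j=1}^d\E\|\hat f_j-f_j^*\|_T^2\ \ge\ c\,\frac{\rho_v^2}{\sigma^2}\cdot\frac{s(M+\log(d/s))}T .
\]
The supremum is over networks satisfying Assumption~\ref{asp:edge} with $s_{\max}\le s$. If $\rho_vs(M+\log(d/s))\ge C$, then for every estimator there are such a network and a node whose error exceeds the right side with probability at least $1/2$.
\end{theorem}

The variance condition holds with $\rho_v=\rho$ if $\rho>0$ and $v\in I$. It holds with $\rho_v=1$ if $\Q=P_v$ and the $\Phi_i$ are centered.

\subsection{Examples}\label{SecExamples}

\begin{lemma}\label{lem:radius}
Under Assumption~\ref{asp:kernel} the following hold.
\begin{itemize}
\item[(a)] $\bar\epsilon_T^2\le\log\big(e+\frac1{\rho+1/T}\big)\,(\epsilon_T^2+1/T)$.
\item[(b)] If $\mu_i\le C_\mu i^{-2\alpha}$ with $\alpha>1/2$, then $\bar\epsilon_T^2\le C(\alpha,C_\mu)\,T^{-2\alpha/(2\alpha+1)}$, even for $\rho=0$.
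\item[(c)] If $dT\ge3$ and $m\le T$, the radius in~\eqref{eq:ZR} satisfies $\sqrt{m/T}\,\tilde\epsilon_m^2\ge\log(dT)\,\epsilon_T^2$.
\end{itemize}
\end{lemma}

A kernel of rank $\xi$ has $\epsilon_T^2\le\xi/T$. Lemmas~\ref{lem:const} and~\ref{lem:radius} therefore give the following.

\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:main}, take equality in~\eqref{eq:tuning} and suppose $\omega\mathcal E\le c$. For a kernel as in Lemma~\ref{lem:const}(c),
\[
\|\hat f_j-f_j^*\|_T^2\le C\frac{\sigma^2}{\vartheta^2\kappa}\cdot\frac{s\,(\xi\log(e+1/\rho)+\log(ed/s))}T .
\]
For a kernel as in Lemma~\ref{lem:radius}(b),
\[
\|\hat f_j-f_j^*\|_T^2\le C(b,\alpha,C_\mu)\frac{\sigma^2}{\vartheta^2\kappa}\,r_T,\qquad r_T:=\frac{s\log(ed/s)}T+sT^{-\frac{2\alpha}{2\alpha+1}} .
\]
\end{corollary}

\begin{corollary}\label{cor:minimax}
Consider Gaussian networks with a common offset $v$, with $s_{\max}\le s\le d/4$, and with $\mu_i\asymp i^{-2\alpha}$ for some $\alpha>1/2$. Suppose that $\rho_v>0$ and that $r_T$ is below a small constant. Then the minimax risk in Theorem~\ref{thm:lower} is of exact order $r_T$. If the $\Phi_i$ are the non-constant Fourier basis functions, the convex estimator~\eqref{eq:est} satisfies
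\[
\|\hat f_j-f_j^*\|_T^2+\sum_{k=1}^d\|\hat f_{j,k}-f_{j,k}^*\|_\Q^2\le Cr_T
\]
with probability at least $1-7e^{-Tr_T/s}$. All constants here depend only on the kernel and $\rho_v$.
\end{corollary}

We close with two examples which show that the accuracy of~\eqref{eq:est} is not governed by mixing. Both use the Gaussian family, zero offsets and the rank-one kernel $\mathcal K(x,x')=\sgn(x)\sgn(x')$, with $\sgn(0)=1$. The first is the familiar noisy majority dynamics on an expander.

\begin{proposition}\label{prop:slow}
For infinitely many $d$, there is a network with degrees bounded by an absolute constant that has the following property. For two initial states, the laws of $X_t$ are at total variation distance at least $1/2$ for all $t\le e^{d/100}/4$. Nevertheless, Theorem~\ref{thm:main} gives error $O(\log(dT)/T)$ at every node as soon as $T\ge C\log d$.
\end{proposition}

The second realizes within the model the slow Lasso rates known for correlated designs~\cite{DHL,ZWJ}.

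\begin{proposition}\label{prop:fast}
For $d=T+3$ there is a stationary network, with $\beta$- and $\phi$-mixing coefficients equal to zero at all lags $\ge3$, and a node with $s_j=2$, such that the following holds. With probability tending to one as $T\to\infty$, for all $\lambda_T\ge2\sqrt{\log T/T}$ and $\lambda_H\ge0$, the estimator~\eqref{eq:est} has $\|\hat f_j-f_j^*\|_T^2\ge cT^{-1/2}$. The same is true for the uncentered penalty.
\end{proposition}

So $1/\kappa$ in~\eqref{eq:main} cannot be replaced by a function of the mixing coefficients.

\section{Proof for the main result (Theorem~\ref{thm:main})}\label{SecProof}

We use the basic inequality and decomposability, as in~\cite{RWY,ZR}. Conditional variances along the observed path replace the stationary $L^2$ norm.

\subsection{The basic inequality}

Write $S=S_j$, $\Delta_k=\hat f_{j,k}-f^*_{j,k}$ and $\Delta=\sum_k\Delta_k$. Set
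\[
w_t=\varphi(X_{t+1,j})-Z'(v_j+f_j^*(X_t)),\qquad\langle w,g\rangle=\frac1T\sum_{t=0}^{T-1}w_tg(X_t).
\]
The penalty equals $\lambda\sum_kr_k(f_k)$, where $\lambda=c_1\sigma$ and $r_k(g)=\gamma|g|_T+\gamma^2\|g\|_\Hs$ for $g$ attached to node $k$. The function $f_j^*$ is feasible and each $r_k$ is a seminorm. Strong convexity on $J$ therefore gives
\begin{equation}\label{eq:basic}
\vartheta\|\Delta\|_T^2\le\langle w,\Delta\rangle+2\lambda\sum_{k\in S}r_k(\Delta_k)-\lambda\sum_{k=1}^dr_k(\Delta_k).
\end{equation}
Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$. Taylor expansion of $Z$ shows that
\begin{equation}\label{eq:mgf}
\E[e^{yw_t}\mid\mathcal F_t]\le e^{\sigma^2y^2/2}\qquad(|y|\le1).
\end{equation}
Taking $y=\pm\gamma/\sigma$ gives $|\langle w,1\rangle|\le2\sigma\gamma$ with probability at least $1-2e^{-T\gamma^2}$.

For $t\ge1$, let $P_{t,k}=P_{v_k+f_k^*(X_{t-1})}$ be the conditional law of $X_{t,k}$, and let $\Var_{t,k}$ denote variance under it. For $g$ attached to node $k$, define
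\[
\|g\|_P^2=\frac1T\sum_{t=1}^{T-1}\int g^2\,dP_{t,k},\qquad V_k(g)=\frac1T\sum_{t=1}^{T-1}\Var_{t,k}g .
\]
The function $g$ is held fixed in these integrals, even if it depends on the data.

\subsection{Controlling the noise term}

We state the tools in a form that also covers Theorem~\ref{thm:bin}.

\begin{definition}
A \emph{dictionary of radius $\gamma\le1$} consists of functions $\Psi_i$ on $\mathcal X$ bounded by $b$, summable weights $\nu_i>0$, and a number $\rho\ge0$, subject to two conditions. First, with $n_i=\rho+\gamma^2/\nu_i$,
\[
\max\Big\{\sum_i\log(1+1/n_i),\ \log(ed/s)\Big\}\le T\gamma^2 .
\]
Second, $E_\theta u^2\ge\rho\sum_ia_i^2$ for every $\theta\in I$ and every \emph{expansion} $u=\sum_ia_i\Psi_i$ with $\sum_ia_i^2/\nu_i<\infty$. An expansion is understood to include its coefficients, and we set
\[
N(u)^2=\sum_in_ia_i^2,\qquad\|u\|_*=\max\Big\{\|u\|_\infty,\Big(\sum_ia_i^2/\nu_i\Big)^{1/2}\Big\}.
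\]
\end{definition}

Note that $T\gamma^2\ge1$. By~\eqref{eq:radius} and~\eqref{eq:tuning}, the functions $1,\Phi_1,\Phi_2,\dots$ with weights $1,\mu_1,\mu_2,\dots$ form a dictionary, which we call the standard one. In it, $\|g-z\|_*\le2\|g\|_\Hs$ whenever $|z|\le\|g\|_\Hs$.

Our uniform bounds rest on the Donsker--Varadhan inequality. Let $F(h)$ be a functional of the data with $\E e^{F(h)}\le1$ for each fixed $h$, and let $\Pi$ be a fixed probability measure. Then $D=\log\int e^F\,d\Pi$ satisfies $\mathbb P(D>x)\le e^{-x}$, and
\begin{equation}\label{eq:DV}
\int F\,d\Pi'\le\KL(\Pi'\|\Pi)+D
\end{equation}
simultaneously for all $\Pi'$ under which $F$ is integrable. We use measures on coefficient sequences. A sequence defines the function $\sum_ia_i\Psi_i$, set to zero wherever the series diverges. The symbol $\mathsf E$ denotes expectation over such auxiliary randomness, with the data fixed.

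\begin{lemma}[Smoothing]\label{lem:smooth}
For each dictionary there is a deterministic prior $\Pi$ with the following property. For each expansion $u$ there is a centered Gaussian series $\zeta$ such that, with $\delta(u)=\gamma(\gamma+N(u))$,
\[
\sup_x\mathsf E\zeta(x)^2\le b^2\delta(u),\qquad\KL(\operatorname{Law}(u+\zeta)\|\Pi)\le2T\delta(u).
\]
Let $\Pi^0$ be the law of a variable drawn from $\Pi$ with probability $s/(2d)$ and equal to zero otherwise. If $B$ is an independent Bernoulli variable with mean $p$, then
\[
\KL(\operatorname{Law}(B(u+\zeta))\|\Pi^0)\le3pT\delta(u)+s/d .
\]
\end{lemma}

\begin{theorem}[Univariate bounds]\label{thm:uni}
Fix a dictionary of radius $\gamma$. With probability at least $1-4e^{-T\gamma^2}$, there are numbers $e_k\ge0$ with $\sum_ke_k^2\le s$ such that, for every $k$ and every expansion $u$ attached to node $k$,
\begin{align}
|\langle w,u\rangle|&\le C\sigma(1+e_k)\big(\gamma\|u\|_T+\gamma^2\|u\|_*\big),\label{eq:u1}\\
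\|u\|_T^2&\le C\big(\|u\|_P^2+(1+e_k)\gamma^2\|u\|_*^2\big),\label{eq:u2}\\
N(u)^2&\le C\big(\|u\|_T^2+(1+e_k)\gamma^2\|u\|_*^2\big).\label{eq:u3}
\end{align}
\end{theorem}

The numbers $e_k$ allow about $s$ nodes to exceed the penalty level. As for the Lasso~\cite{BLT}, this is what yields $\log(ed/s)$ in place of $\log d$.

\subsection{Relating the empirical norm to conditional variances}

Let $\ell(y)=\min(y^2,1)$. The next lemma replaces the fourth moment assumption.

\begin{lemma}\label{lem:ball}
If $W,Y_1,\dots,Y_n$ are independent and $|Y_k|\le1$, then
\[
\E\,\ell\Big(W+\sum_kY_k\Big)\ge\frac18\min\Big(1,\sum_k\Var Y_k\Big).
\]
\end{lemma}

\begin{theorem}[Restricted strong convexity]\label{thm:rsc}
Fix one or two dictionaries, and let $\gamma$ be the largest radius. Let $\iota$ range over pairs of a node and a dictionary, and write $\gamma_\iota$ for the corresponding radius. With probability at least $1-e^{-T\gamma^2}$ the following holds. Let $g=\sum_kg_k$, where each $g_k$ is a constant plus one expansion $u_\iota$ from each dictionary. Let $U$ be any set of at most $4s$ nodes with $\|g_k\|_\infty\le1$ for $k\in U$. Then
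\[
\frac1T\sum_{t=1}^{T-1}\min\Big(1,\sum_{k\in U}\Var_{t,k}g_k\Big)\le C\Big(\|g\|_T^2+s\gamma^2+\sum_\iota\gamma_\iota\big(\|u_\iota\|_T+N(u_\iota)\big)\Big).
\]
\end{theorem}

Apply Theorems~\ref{thm:uni} and~\ref{thm:rsc} to the standard dictionary, and set $\eta^2=\gamma^2/\kappa$. With probability at least $1-7e^{-T\gamma^2}$ we have $\sum_ke_k^2\le s$ and the following three properties.
\begin{itemize}
\item[(P1)] $|\langle w,1\rangle|\le2\sigma\gamma$, and $|\langle w,g-\bar g\rangle|\le C_1\sigma(1+e_k)r_k(g)$ for all $g\in\Hs$ attached to node $k$.
\item[(P2)] $r_k(g)^2\le C_1\big(\eta^2V_k(g)+(1+e_k)\gamma^4\|g\|_\Hs^2\big)$ for all such $g$.
\item[(P3)] If $|U|\le4s$ and $g=\sum_kg_k$ with all $\|g_k\|_\Hs\le1$, then
\[
\frac1T\sum_{t=1}^{T-1}\min\Big(1,\sum_{k\in U}\Var_{t,k}g_k\Big)\le C_1\Big(\|g\|_T^2+s\gamma^2+\sum_k(1+e_k)r_k(g_k)\Big).
\]
\end{itemize}
For (P1), use~\eqref{eq:u1} with $u=g-\bar g$. For (P2), take $z$ from Definition~\ref{def:const}(i). Then $|g|_T\le\|g-z\|_T$ and $\|g-z\|_P^2\le V_k(g)/\kappa$, so~\eqref{eq:u2} applies. For (P3), use Theorem~\ref{thm:rsc} with the expansions $g_k-\bar g_k$, and then~\eqref{eq:u3}.

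Up to~\eqref{eq:final}, we use only~\eqref{eq:basic}, (P1)--(P3), $\eta\ge\gamma$ and $\sum_ke_k^2\le2s$. We write $\mathcal E=\sigma^2s\eta^2/\vartheta^2$, so that $\mathcal E\ge s\gamma^2$.

\subsection{Exploiting decomposability}

Abbreviate $r_k=r_k(\Delta_k)$ and $R=\sum_k(1+e_k)r_k$. The set $\mathcal B=\{k:e_k>1\}$ has at most $2s$ elements. Let $U$ be the union of $S$, $\mathcal B$ and the indices of the $s$ largest $r_k$. Then $|U|\le4s$. Put
\[
V^{(t)}=\sum_{k\in U}\Var_{t,k}\Delta_k,\qquad V=\frac1T\sum_{t=1}^{T-1}V^{(t)} .
\]
Take $c_1\ge4C_1$. Since $\Delta=\bar\Delta+\sum_k(\Delta_k-\bar\Delta_k)$ and $|\bar\Delta|\le\|\Delta\|_T$, property (P1) gives
\[
\langle w,\Delta\rangle\le\frac\vartheta2\|\Delta\|_T^2+\frac{2\sigma^2\gamma^2}\vartheta+\frac\lambda4R .
\]
Also $R\le2\sum_kr_k+\sum_{k\in\mathcal B}e_kr_k$. Substituting both into~\eqref{eq:basic} and using Cauchy--Schwarz,
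\[
\frac\vartheta2\|\Delta\|_T^2+\frac\lambda4R\le\frac{2\sigma^2\gamma^2}\vartheta+2\lambda\sum_{k\in S}r_k+\frac\lambda2\sum_{k\in\mathcal B}e_kr_k\le\frac{2\sigma^2\gamma^2}\vartheta+3\lambda\sqrt s\Big(\sum_{k\in U}r_k^2\Big)^{1/2}.
\]
Now $\|\Delta_k\|_\Hs\le2$ and $\sum_{k\in U}(1+e_k)\le7s$. So (P2) gives
\begin{equation}\label{eq:rU}
\sum_{k\in U}r_k^2\le C(\eta^2V+s\gamma^4).
\end{equation}
Dividing by $\vartheta$ and recalling that $\sigma/\vartheta\ge1$, we obtain
\begin{equation}\label{eq:upper}
\|\Delta\|_T^2+\frac\sigma\vartheta R\le C\big(\mathcal E+\sqrt{\mathcal EV}\big).
\end{equation}

\subsection{Completing the proof}

Let $\tau^2=\max(4,\max_tV^{(t)})$. Then $\tau^2\le16s$. Apply (P3) to $g=\Delta/\tau$, for which the truncation at $1$ has no effect. Together with~\eqref{eq:upper}, this gives
\[
V\le C_1\big(\|\Delta\|_T^2+\tau^2s\gamma^2+\tau R\big)\le C\big(\tau^2\mathcal E+\tau\sqrt{\mathcal EV}\big).
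\]
Hence $V\le C\tau^2\mathcal E$. By~\eqref{eq:upper}, $\|\Delta\|_T^2\le C\tau\mathcal E$ and $R^2\le C\tau^2s\eta^2\mathcal E$. Every $r_k$ with $k\notin U$ is at most $R/s$, so $\sum_{k\notin U}r_k^2\le R^2/s$. Combining this with~\eqref{eq:rU},
\begin{equation}\label{eq:withtau}
\|\Delta\|_T^2\le C\tau\mathcal E,\qquad\sum_{k=1}^dr_k^2\le C\tau^2\eta^2\mathcal E .
\end{equation}
It remains to improve the bound on $\tau$. Since $\min_tV^{(t)}\le2V$, Definition~\ref{def:const}(ii) gives
\[
\max_tV^{(t)}\le\omega(2V+16s\gamma^2)\le C\omega\mathcal E\tau^2 .
\]
If $C\omega\mathcal E<1$, the right side is less than $\tau^2$, and the definition of $\tau$ forces $\tau=2$. Thus
\begin{equation}\label{eq:final}
\tau\le4\sqrt s\ \text{ always},\qquad\tau=2\ \text{ if }\omega\mathcal E\le c .
\end{equation}

This proves both forms of~\eqref{eq:main}. The second inequality in~\eqref{eq:withtau} gives
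\[
\sum_k\big(|\Delta_k|_T^2+\gamma^2\|\Delta_k\|_\Hs^2\big)\le C\tau^2\mathcal E/\kappa .
\]
Finally, $\rho\|\Delta_k\|_\Q^2\le N(\Delta_k-\bar\Delta_k)^2$ and $\sum_ke_k\|\Delta_k\|_\Hs^2\le\sum_k\|\Delta_k\|_\Hs^2+4s$. Summing~\eqref{eq:u3} over $k$ now gives~\eqref{eq:comp}.

For the uncentered penalty with $z=0$, use $g$ in place of $g-\bar g$ throughout. The term $\bar\Delta$ then does not appear, and nothing else changes. \qed

\section{Appendix}

We first prove Theorems~\ref{thm:bin}--\ref{thm:lower} and the examples, then Theorems~\ref{thm:uni} and~\ref{thm:rsc}, and finally the remaining lemmas. We use two elementary facts. For a random variable $Y\in[0,1]$,
\begin{equation}\label{eq:01}
\E e^Y\le e^{2\E Y},\qquad\E e^{-Y}\le e^{-\E Y/2}.
\end{equation}
Also, since $\sqrt\ell$ is subadditive,
\begin{equation}\label{eq:ell}
\ell(x+y)\ge\tfrac12\ell(x)-y^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:bin}}

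We verify (P1)--(P3) for
\[
r_k(g)=\gamma\|g-Ag\|_T+\gamma_0|g|_T+\gamma^2\|g\|_\Hs,\qquad\eta^2=\gamma^2+\gamma_0^2/\kappa .
\]
The theorem then follows from~\eqref{eq:withtau} and~\eqref{eq:final}, because $\mathcal E\le2\mathcal E_0$.

We use two dictionaries, both with $\rho=0$. The coarse one consists of the $L$ cell indicators, each with weight $L$. It has radius $\gamma_0$, since $L\log(1+L/\gamma_0^2)\le L\log(1+LT)$. The fine one consists of these indicators together with the $\Phi_i$, with weights $\mu_i$. It has radius $\gamma$. A step function $y$ satisfies $\|y\|_*\le\|y\|_\infty$. If $\|y\|_\infty\le\|g\|_\Hs$, then $\|g-y\|_*\le2\|g\|_\Hs$ in the fine dictionary.

Apply Theorem~\ref{thm:uni} to each dictionary, and let $e_k$ be the larger of the two resulting numbers. Then $\sum_ke_k^2\le2s$. Together with Theorem~\ref{thm:rsc} and the bound on $\langle w,1\rangle$, the total failure probability is at most $11e^{-T\gamma_0^2}$. Write
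\[
g=\bar g+(g-Ag)+(Ag-\bar g).
\]
The second term is a fine expansion and the third is a coarse one. Both have $\|\cdot\|_*\le2\|g\|_\Hs$, and $\|Ag-\bar g\|_T\le|g|_T$. So~\eqref{eq:u1} gives (P1). Since $\rho=0$, we have $N(u_\iota)\le\gamma_\iota\|u_\iota\|_*$, and Theorem~\ref{thm:rsc} gives (P3).

For (P2), let $y$ be the step function equal to the $P_{\theta_-}$-conditional mean of $g$ on each preimage cell, and to zero on null cells and on the remaining cell. On a preimage cell $G$, the ratio $p_\theta/p_{\theta_-}$ varies by a factor of at most $e$ for $\theta\in I$. The conditional mean minimizes squared error, so
\[
E_\theta[(g-y)^2;G]\le\sup_G\frac{p_\theta}{p_{\theta_-}}\;E_{\theta_-}[(g-E_\theta g)^2;G]\le e\,E_\theta[(g-E_\theta g)^2;G].
\]
As in~\eqref{eq:mgf}, $E_\theta\exp(|\varphi-Z'(\theta)|/\sigma)\le2e^{1/2}$. So the remaining cell has probability at most $1/T\le\gamma^2$. It follows that
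\[
\|g-y\|_P^2\le eV_k(g)+\gamma^2\|g\|_\Hs^2 .
\]
Now $\|g-Ag\|_T\le\|g-y\|_T$ and $|g|_T\le\|g-z\|_T$, with $z$ from Definition~\ref{def:const}(i). Applying~\eqref{eq:u2} to the fine expansions $g-y$ and $g-z$ gives (P2). \qed

\subsection{Proof of Theorem~\ref{thm:subset}}

Let $\Delta=\tilde f_j-f_j^*$. It has at most $2s$ non-zero components, and $\vartheta\|\Delta\|_T^2\le\langle w,\Delta\rangle$. The bound~\eqref{eq:mgf} now holds for all $y$. Hence $F(h)=T\langle w,h\rangle/\sigma-T\|h\|_T^2/2$ satisfies $\E e^{F(h)}\le1$ for each $h=\sum_kh_k$.

Use the standard dictionary with $\rho=0$ and the prior $(\Pi^0)^{\otimes d}$. On the support of $\Delta$, let $h_k=(\vartheta/\sigma)\Delta_k+\zeta_k$, with independent $\zeta_k$ from Lemma~\ref{lem:smooth}. Elsewhere let $h_k=0$. Since $N(\Delta_k)\le2\gamma$, the divergence is at most $19sT\gamma^2$, and the variance of $h(x)$ is at most $6b^2s\gamma^2$. On the event $D\le x$, inequality~\eqref{eq:DV} gives
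\[
\frac\vartheta{\sigma^2}\langle w,\Delta\rangle-\frac{\vartheta^2}{2\sigma^2}\|\Delta\|_T^2\le Cs\gamma^2+\frac xT .
\]
The left side is at least $\vartheta^2\|\Delta\|_T^2/(2\sigma^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use a variational form of Fano's method, as in~\cite{Zha}. Put
\[
n=M+\log(d/s),\qquad q=\lfloor d/(2s)\rfloor,\qquad a^2=\frac{\rho_v}{2^{14}\sigma^2b^2},\qquad\beta=\frac{\rho_vsn}{2^{14}} .
\]
Then $q\ge2$ and $q^3\ge d/s$. Give the first $sq$ nodes no parents, and split them into $s$ groups of size $q$. For $t\ge1$ their values are independent with law $P_v$. For each other node $j$, independently, let $f_j^*=ag$, where
\[
g(x)=\frac12\sqrt{\frac n{MT}}\sum_{l=1}^s\sum_{i=1}^M\varepsilon_{l,i}\Phi_i(x_{k_l}).
\]
Here $k_l$ is uniform in group $l$, and the $\varepsilon_{l,i}$ are independent random signs. Each component of $g$ has $\Hs$-norm at most $1/2$.

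{\bf Separation.} Let $g'$ be an independent copy of $g$, and put $\Sigma=\sum_k\|g_k-g_k'\|_\Q^2$. This is a sum of $s$ independent group contributions $\Sigma_l\le n/T$, so $\Sigma\le1$. We have $\Sigma_l\ge n/(4T)$ unless $k_l=k_l'$ and fewer than $M/4$ signs differ. By Hoeffding's inequality, that event has probability at most $q^{-1}e^{-M/8}\le e^{-n/8}$. Since $n\ge1$,
\[
\E e^{-16T\Sigma_l}\le e^{-n/8}+e^{-4n}\le e^{-n/16}.
\]
Apply Lemma~\ref{lem:ball} and~\eqref{eq:01} at each of the times $1,\dots,T-1$, and then Jensen's inequality:
\begin{equation}\label{eq:sep}
\E e^{-T\|g-g'\|_T^2}\le\E e^{-\rho_vT\Sigma/32}\le\big(\E e^{-16T\Sigma}\big)^{\rho_v/512}\le e^{-2\beta}.
\end{equation}

{\bf Change of measure.} Fix a node $j>sq$, and let $\mathbb P$ be the joint law of the network and the data. Let $\mathbb P_0$ be the same law, except that the data are generated with $f_j^*$ replaced by zero. Under $\mathbb P_0$, the function $g$ of node $j$ is independent of the data. Set $W=2Ta^{-2}\|\hat f_j-ag\|_T^2$, and define $W'$ in the same way with $g'$. Then $W+W'\ge T\|g-g'\|_T^2$. Conditioning on the data and using~\eqref{eq:sep},
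\[
(\E_0e^{-W})^2\le\E_0e^{-W-W'}\le e^{-2\beta}.
\]
Averaging over the signs gives $\E g(x)^2\le b^2sn/(4T)$ for every $x$. The parentless nodes are independent of $g$, so the chain rule gives
\[
\KL(\mathbb P\|\mathbb P_0)\le T\cdot\frac{\sigma^2a^2}2\cdot\frac{b^2sn}{4T}=\frac\beta8 .
\]
The Donsker--Varadhan inequality now gives $\E W\ge7\beta/8$. At least $d/2$ nodes have $j>sq$, and the bound in expectation follows.

Moreover, $\mathbb P_0(W\le\beta/2)\le e^{-\beta/2}$. By data processing, $\mathbb P(W\le\beta/2)\le(\beta/8+\log2)/(\beta/2)$. This is at most $1/2$ when $\beta\ge6$. \qed

\subsection{Proofs for Subsection~\ref{SecExamples}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:radius}]
The left side of~\eqref{eq:radius} decreases in $\epsilon$. To bound $\bar\epsilon_T$, it therefore suffices to find $\epsilon$ at which that side is at most $T\epsilon^2$.

(a) Let $\Lambda$ be the logarithm in the statement, and take $\epsilon^2=\Lambda(\epsilon_T^2+1/T)$. Since $\mu_i\le1$ and $\epsilon^2\ge1/T$, the $i$th term is at most $\min(\Lambda,\mu_i/\epsilon^2)$. The sum is thus at most $\Lambda(1+\sum_{i\ge1}\min(1,\mu_i/\epsilon_T^2))=T\epsilon^2$.

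(b) The sum is at most
\[
\log(1+\epsilon^{-2})+\int_0^\infty\log(1+C_\mu x^{-2\alpha}\epsilon^{-2})\,dx\le C(\alpha,C_\mu)\,\epsilon^{-1/\alpha}.
\]

(c) By its definition in~\cite{ZR}, $\epsilon=\tilde\epsilon_m$ satisfies, for some $M_0\ge1$,
\[
\frac{\log(dT)}{\sqrt m}\bigg\{3\log(M_0dT)\Big(\sum_{i\le M_0}\min(\mu_i,\epsilon^2)\Big)^{1/2}+\sqrt T\Big(\sum_{i>M_0}\min(\mu_i,\epsilon^2)\Big)^{1/2}\bigg\}\le\epsilon^2 ,
\]
with sums over $i\ge1$. Hence $\sqrt{m/T}\,\tilde\epsilon_m^2\ge\log(dT)\big(T^{-1}\sum_{i\ge1}\min(\mu_i,\tilde\epsilon_m^2)\big)^{1/2}$. This implies $\tilde\epsilon_m\ge\epsilon_T$, and then the right side is at least $\log(dT)\epsilon_T^2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:minimax}]
Take $\gamma^2=Cr_T/s$, which is allowed by Lemma~\ref{lem:radius}(b). Integrating the tail bound of Theorem~\ref{thm:subset} gives risk at most $Cr_T$. Theorem~\ref{thm:lower} with $M=1$ gives a lower bound of order $s\log(ed/s)/T$. This is of order $r_T$ unless $\log(d/s)\le c'T^{1/(2\alpha+1)}$, where $c'$ is a small constant. In that case take $M=\lfloor c'T^{1/(2\alpha+1)}\rfloor$. In both cases the condition on $M$ holds because $r_T$ and $c'$ are small. The last claim is Theorem~\ref{thm:main} with Lemma~\ref{lem:const}(d).
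\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:slow}]
By~\cite{LPS}, for a fixed large $D_0$ and infinitely many $d$, there is a $D_0$-regular graph on $d$ vertices whose normalized adjacency matrix $G$ has norm at most $1/20$ on vectors of mean zero. Let $f_{j,k}^*=\sgn$ on its edges.

Let $y\in\{0,1\}^d$ mark the negative coordinates of $X_t$, and suppose its mean $\bar y$ is at most $1/8$. Then $\|Gy-\bar y\mathbf 1\|_2^2\le d/3200$, so at most $d/50$ nodes have $(Gy)_j>1/4$. Every other node has conditional mean at least $D_0/2$, and is negative at time $t+1$ with probability at most $1/50$. By Hoeffding's inequality, the new fraction of negative coordinates exceeds $1/8$ with probability at most $e^{-d/100}$.

Start from a positive state. At any time $t\le e^{d/100}/4$, the fraction is at most $1/8$ with probability at least $3/4$. By symmetry, from a negative state it is at least $7/8$ with the same probability. This proves the first claim. For $I=[-D_0,D_0]$, Lemma~\ref{lem:const}(a) and (c) give absolute constants $\kappa,\rho>0$. The second claim follows from Lemma~\ref{lem:radius}(a) and the last sentence of Theorem~\ref{thm:main}.
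\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:fast}]
Give nodes $1,\dots,T$ no parents, take $j=T+3$, and set
\[
f_{T+1}^*(x)=f_{T+2}^*(x)=\sum_{k\le T}\sgn(x_k),\qquad f_j^*(x)=\sgn(x_{T+1})-\sgn(x_{T+2}).
\]
In the stationary chain, $X_t$ is a function of the Gaussian innovations at times $t-2$, $t-1$ and $t$. This gives the claim about mixing.

The pairs $(X_{t,T+1},X_{t,T+2})$ are independent over $t$. Their common conditional mean $Y$ is a sum of $T$ random signs. Given $Y$, the two signs differ with probability between $c\mathbf 1\{|Y|\le1\}$ and $2e^{-Y^2/2}$. Unconditionally, they therefore differ with probability of order $T^{-1/2}$. With probability tending to one, the fraction $\hat\pi$ of times at which they differ has the same order. Note that $\|f_j^*\|_T^2=4\hat\pi$.

Write $f_k=a_k\sgn$. The partial derivative of $\mathcal L$ in $a_k$ at zero is at most
\[
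2\hat\pi+\Big|\frac1T\sum_tw_t\sgn(X_{t,k})\Big|
\]
in absolute value. The variable inside the bars has law $N(0,1/T)$. By a union bound, with probability tending to one, all these derivatives are at most $1.6\sqrt{\log T/T}$ in absolute value.

Each $\sgn(X_{t,k})$ is symmetric. Hoeffding's inequality on the three residue classes of $t$ modulo $3$ shows that $|\sgn|_T\ge0.9$ at every node, again with probability tending to one. The penalty is then at least $1.8\sqrt{\log T/T}\sum_k|a_k|$, with or without centering. By convexity, zero is the unique minimizer, and its error is $4\hat\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uni}}

Fix $k$, write $x_t=X_{t,k}$, and let $\psi$ be the projection of $\R$ onto $[-2,2]$. Define
\begin{align*}
F_1(h)&=\sum_{t=0}^{T-1}\Big[\frac{w_t\psi(h(x_t))}{2\sigma}-\frac{\psi(h(x_t))^2}8\Big],\\
F_2(h)&=\sum_{t=1}^{T-1}\Big[\ell(h(x_t))-2\int\ell(h)\,dP_{t,k}\Big],\\
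F_3(h)&=\sum_{t=1}^{T-1}\Big[\frac12\int\ell(h)\,dP_{t,k}-\ell(h(x_t))\Big].
\end{align*}
By~\eqref{eq:mgf},~\eqref{eq:01} and successive conditioning, $\E e^{F_i(h)}\le1$ for each $h$ and $i$. With $\Pi$ from Lemma~\ref{lem:smooth}, put
\[
D_k=\log\sum_{i=1}^3\int e^{F_i}\,d\Pi,\qquad e_k=\Big(\frac{D_k}{T\gamma^2}-2\Big)_+ .
\]
Then $\mathbb P(D_k>x)\le3e^{-x}$. Since $T\gamma^2\ge\log(ed/s)\ge1$,
\[
\E\sum_ke_k^2\le6de^{-2T\gamma^2}\le3se^{-T\gamma^2}.
\]
So $\sum_ke_k^2\le s$ except with probability $3e^{-T\gamma^2}$. Also $\E[e^{|w_t|/\sigma}\mid\mathcal F_t]\le2e^{1/2}$, so $T^{-1}\sum_t|w_t|\le3\sigma$ except with probability $e^{-T}\le e^{-T\gamma^2}$. We work on these two events.

Let $\|u\|_*\le1$, take $\zeta$ from Lemma~\ref{lem:smooth}, and set $\delta=\delta(u)+e_k\gamma^2$. By~\eqref{eq:DV},
\begin{equation}\label{eq:Fi}
\mathsf EF_i(u+\zeta)\le2T\delta(u)+(2+e_k)T\gamma^2\le4T\delta,\qquad i=1,2,3.
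\end{equation}
At every point, $|u|\le1$ and $\mathsf E\zeta^2\le b^2\delta$. Clipping changes $u+\zeta$ by at most $(|\zeta|-1)_+\le\zeta^2/4$. Together with~\eqref{eq:ell}, this gives the pointwise bounds
\begin{gather*}
|\mathsf E\psi(u+\zeta)-u|\le b^2\delta/4,\qquad\mathsf E\psi(u+\zeta)^2\le u^2+b^2\delta,\\
u^2/2-b^2\delta\le\mathsf E\ell(u+\zeta)\le u^2+b^2\delta .
\end{gather*}
Insert these into~\eqref{eq:Fi}. For $F_1$ use the bound on $\sum_t|w_t|$, and for $F_2$ use $u(x_0)^2/T\le\gamma^2\le\delta$. We obtain
\begin{equation}\label{eq:three}
\langle w,u\rangle\le C\sigma(\|u\|_T^2+\delta),\qquad\|u\|_T^2\le C(\|u\|_P^2+\delta),\qquad\|u\|_P^2\le C(\|u\|_T^2+\delta).
\end{equation}
The definition of a dictionary gives $N(u)^2\le2\|u\|_P^2+\gamma^2$. Hence $\delta\le\sqrt2\gamma\|u\|_P+(2+e_k)\gamma^2$. The second inequality in~\eqref{eq:three} then yields
\[
\|u\|_T^2\le C\big(\|u\|_P^2+(1+e_k)\gamma^2\big).
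\]
In the third, the term $\gamma\|u\|_P$ can be absorbed into the left side. This gives
\[
\|u\|_P^2+N(u)^2+\delta\le C\big(\|u\|_T^2+(1+e_k)\gamma^2\big).
\]
Rescaling $u$ proves~\eqref{eq:u2} and~\eqref{eq:u3}.

The first inequality in~\eqref{eq:three} now reads $\langle w,u\rangle\le C\sigma(\|u\|_T^2+(1+e_k)\gamma^2)$ for $\|u\|_*\le1$. For a general $u\ne0$, apply it to $\pm\gamma u/(\|u\|_T+\gamma\|u\|_*)$. This expansion has $\|\cdot\|_*\le1$ and $\|\cdot\|_T\le\gamma$, and~\eqref{eq:u1} follows. \qed

\subsection{Proof of Theorem~\ref{thm:rsc}}

For a function $h$ on $\mathcal X^d$, put $\nabla_th(x)=h(x)-h(X_{t-1})$. This operation removes constants. Let $P_t=\bigotimes_kP_{t,k}$ be the conditional law of $X_t$. For $h=\sum_\iota h_\iota$, define
\[
F(h)=\sum_{t=1}^{T-1}\Big[\frac12\int\ell(\nabla_th)\,dP_t-\ell\big(\nabla_th(X_t)\big)\Big].
\]
By~\eqref{eq:01}, $\E e^{F(h)}\le1$. As the prior, take the product over $\iota$ of the measures $\Pi^0$ from Lemma~\ref{lem:smooth}. We work on the event $D\le T\gamma^2$ in~\eqref{eq:DV}. It has probability at least $1-e^{-T\gamma^2}$ and does not depend on $g$ or $U$.

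{\bf Step 1: a random sparse approximation.} Given $g$ and $U$, put
\[
\mathcal R=8s\gamma^2+\sum_\iota\gamma_\iota\big(\|u_\iota\|_T+N(u_\iota)\big).
\]
Let $p_\iota=1$ if the node of $\iota$ is in $U$, and $p_\iota=\min(1,\|u_\iota\|_T/\gamma_\iota)$ otherwise. If $p_\iota=0$, then $u_\iota$ vanishes on the sample, and we set $h_\iota=0$. Sums below run over the remaining indices. For these, let
\[
h_\iota=B_\iota(u_\iota/p_\iota+\zeta_\iota),
\]
where $B_\iota$ is Bernoulli with mean $p_\iota$ and $\zeta_\iota$ is the Gaussian series that Lemma~\ref{lem:smooth} assigns to $u_\iota/p_\iota$. All these variables are independent. Write $h=G+\zeta$, with $G=\sum_\iota B_\iota u_\iota/p_\iota$ and $\zeta=\sum_\iota B_\iota\zeta_\iota$. At most $8s$ indices have their node in $U$, so
\[
\sum_\iota p_\iota\,\delta(u_\iota/p_\iota)=\sum_\iota\big(p_\iota\gamma_\iota^2+\gamma_\iota N(u_\iota)\big)\le\mathcal R .
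\]
By Lemma~\ref{lem:smooth}, $\sup_x\mathsf E\zeta(x)^2\le b^2\mathcal R$, and the divergence from the prior is at most $3T\mathcal R+2s$. Since $2s+T\gamma^2\le T\mathcal R$, inequality~\eqref{eq:DV} gives
\begin{equation}\label{eq:EF}
\mathsf EF(h)\le4T\mathcal R .
\end{equation}

{\bf Step 2: the empirical part.} The mean of $\nabla_th(X_t)$ under $\mathsf E$ is $\nabla_tg(X_t)$. Its variance is at most
\[
\sum_{\iota:\,p_\iota<1}\frac{(\nabla_tu_\iota(X_t))^2}{p_\iota}+4b^2\mathcal R .
\]
Every function $u$ satisfies $T^{-1}\sum_{t=1}^{T-1}(\nabla_tu(X_t))^2\le4\|u\|_T^2$. If $p_\iota<1$, then $\|u_\iota\|_T^2/p_\iota=\gamma_\iota\|u_\iota\|_T$. Using $\ell(y)\le y^2$, we find
\begin{equation}\label{eq:emp}
\frac1T\sum_{t=1}^{T-1}\mathsf E\,\ell\big(\nabla_th(X_t)\big)\le4\|g\|_T^2+4(1+b^2)\mathcal R .
\end{equation}

{\bf Step 3: the conditional part.} Fix $t$ and the variables $B_\iota$. Every term attached to a node of $U$ is retained without rescaling. Therefore
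\[
\nabla_tG(x)=\sum_{k\in U}g_k(x_k)+W(x),
\]
where $W$ depends on $x$ only through the coordinates outside $U$. Since $P_t$ is a product measure, Lemma~\ref{lem:ball} applies. By~\eqref{eq:ell} and Fubini's theorem,
\begin{equation}\label{eq:cond}
\mathsf E\int\ell(\nabla_th)\,dP_t\ge\frac1{16}\min\Big(1,\sum_{k\in U}\Var_{t,k}g_k\Big)-4b^2\mathcal R .
\end{equation}
Substituting~\eqref{eq:emp} and~\eqref{eq:cond} into~\eqref{eq:EF} proves the theorem. \qed

\subsection{Other proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:const}]
(a) Suppose that $P_\theta\ge\kappa\bar P$ for all $\theta\in I$, where $\bar P$ is a probability measure. Let $z=\int g\,d\bar P$. By Cauchy--Schwarz,
\[
\big(E_\theta(g-z)\big)^2=\Big(\int(g-z)\,d(P_\theta-\kappa\bar P)\Big)^2\le(1-\kappa)E_\theta(g-z)^2 .
\]
This is property (i). The map $\theta\mapsto\log p_\theta(x)$ is concave, so $p_\theta\ge\min(p_{\theta_-},p_{\theta_+})$ on $I$. This gives the first choice of $\kappa$. For the Poisson family, take $\bar P$ to be the point mass at zero.

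(b) Since $Z$ is finite and continuous on $\R$, the number $K_q=\sup_{\theta,\theta'\in I}E_\theta(p_\theta/p_{\theta'})^q$ is finite. Split according to whether the ratio exceeds $\omega$, and use Markov's inequality:
\[
\Var_\theta g\le E_\theta(g-E_{\theta'}g)^2\le\omega\Var_{\theta'}g+4K_q\omega^{-q}\|g\|_\Hs^2 .
\]
Take $\omega=(4K_q/\gamma^2)^{1/(q+1)}$.

(c) The Gram matrix of $1,\Phi_1,\dots,\Phi_\xi$ under $P_\theta$ is positive definite and continuous in $\theta$, and $I$ is compact.

(d) Reduced modulo the period, $N(\theta,1)$ has a density with respect to $\Q$ that is a translate of one positive continuous function. Let $m_-$ and $m_+$ be its minimum and maximum. Then $\rho=m_-$ and $\omega=m_+/m_-$ are admissible. The argument in (a), with $\bar P=\Q$, gives $\kappa=m_-$ and $z=0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:smooth}]
For $l\ge0$, let $\Pi_l$ make the coefficients independent with laws $N(0,2^l/(Tn_i))$. Put $\Pi=\sum_l2^{-l-1}\Pi_l$. Given $u$, choose $l$ with $2^l\le1+N(u)/\gamma<2^{l+1}$. Let $\zeta$ have independent coefficients with laws $N(0,2^l/(T(n_i+1)))$.

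Since $1/(1+n)\le\log(1+1/n)$, the variances of the terms of $\zeta(x)$ sum to at most $b^22^l\gamma^2\le b^2\delta(u)$. In particular, the series converges almost surely and in $L^2$ at each $x$. The formula for the divergence between Gaussian measures gives
\[
\KL(\operatorname{Law}(u+\zeta)\|\Pi_l)\le\frac12\sum_i\log(1+1/n_i)+\frac{TN(u)^2}{2^{l+1}}\le T\delta(u).
\]
Replacing $\Pi_l$ by $\Pi$ adds at most $(l+1)\log2\le2^l\le T\delta(u)$.

For the last claim, put $q=s/(2d)\le1/2$. By data processing, the divergence is at most
\[
p\log\frac1q+\log\frac1{1-q}+2pT\delta(u).
\]
Here $\log(1/q)\le T\gamma^2\le T\delta(u)$ and $\log\frac1{1-q}\le2q=s/d$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ball}]
Let $Y_k'$ be an independent copy of $Y_k$, and put $V=\sum_k\Var Y_k$. Since $\cos y\le1-y^2/3$ for $|y|\le2$,
\[
|\E e^{iY_k}|^2=\E\cos(Y_k-Y_k')\le1-\tfrac23\Var Y_k .
\]
Also $2\ell(y)\ge1-\cos y$ for all $y$. By independence,
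\[
2\,\E\,\ell\Big(W+\sum_kY_k\Big)\ge1-\prod_k|\E e^{iY_k}|\ge1-e^{-V/3}\ge\tfrac14\min(1,V).\qedhere
\]
\end{proof}

\end{document}
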